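# Lower bounds for proximal-like equilibrium seeking in Cournot games with a single indivisible good

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the proximal-like algorithms of Fabiani, Franci, Sagratella, Schmidt and Staudigl can be tuned to run in polynomial time. We study linear Cournot markets with one good and $N$ all-or-nothing producers, where an equilibrium can be found by sorting. All firms use the same even regularizer. There are two regimes. i) If the penalty parameter is set once per round, one market, with a suitable update order and initial profile, forces $2^{N/3}-1$ rounds for every regularizer, parameter sequence and tolerance sequence. For fixed parameter bounds and regularizers of at most polynomial growth, predicting the outcome is PSPACE-hard. ii) If the parameter is reset after each move to the largest value that permits a move, then among the penalties $|t|^p$, $p>0$, the worst case is polynomial only for $p=1$. It is exponential for all other powers, for the four concave penalties listed by those authors, and for steepest descent.

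## I. Introduction

In a finite potential game [2], every sequence of profitable unilateral deviations ends at a Nash equilibrium, although it may be very long. For mixed-integer potential games, Fabiani et al. [1] proposed two Gauss–Seidel methods in which an agent pays $\tau\rho(y_i-x_i)$ to change its strategy from $x_i$ to $y_i$. Here $\rho$ is an integer-compatible regularization function (ICRF), and $\tau$ is decreased adaptively after each round. Their analysis gives no rate. On random Cournot instances, they report that the exact method converges in fewer than 30 rounds.

There is a reason to hope for a polynomial bound. Accepting only moves whose gain exceeds $\tau$ times their size, and lowering $\tau$ when none is left, is the principle of geometric scaling, which makes augmentation polynomial in integer programming [3]. The designer is also free to choose $\rho$ and the rule for $\tau$, and [1] suggests a double loop that starts from large penalties.

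We show how little this freedom achieves, already in the Cournot model of [1] with one homogeneous good. For a common even regularizer, we prove the following.

1. No ICRF and no round-by-round choice of parameters avoids $2^{\Omega(N)}$ rounds in the worst case over markets, update orders and initial profiles (Theorem 1).
2. For fixed parameter bounds and $\rho$ of at most polynomial growth, it is PSPACE-hard to decide whether a given firm produces at the equilibrium reached from zero output (Theorem 2).
3. Suppose that $\tau$ is reset after every move to the largest value that permits a move. Then $\rho(t)=|t|$ needs fewer than $2N^2$ moves (Proposition 2). Every regularizer whose growth exponent stays below one, or stays above one, in the sense of Definition 3, needs $2^{\Omega(N)}$ moves in the worst case (Theorem 3).

Exponential lower bounds for local search on general binary quadratic functions are classical [4], [5], [6], and they persist for steepest ascent on sparse interaction graphs [7]. Those constructions design the interaction matrix. Here the firms interact only through total output, so the potential is a linear function plus the square of one linear form.

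The closest results that we know for this structure concern two identical machines. There, single-job improvements take $O(N^2)$ steps however the job is chosen [8], while exchanges of three jobs admit exponentially long improving sequences [9]. Our bounds concern single moves under prescribed rules. Our first construction shares with [9] the encoding of a bit by one large item against two smaller ones. Theorem 2 is in the spirit of the hardness of predicting the simplex method [10].

Section II defines the markets and the two schemes. Section III contains the results and proofs, Section IV traces a small instance, and Section V concludes.

## II. Problem formulation and preliminaries

### A. Markets with one indivisible good

A *market* has $N$ firms. Firm $i$ solves
$$
\min_{x_i\in\{0,u_i\}}\ J_i(\boldsymbol x)=\gamma\,x_i\Big(\sum_j x_j-c_i\Big),
$$
where the slope $\gamma$ and the capacities $u_i$ are positive integers, and $c_i\in\mathbb Z$. This is model (10) of [1] with one indivisible product per firm, $C_{i,j}=\gamma$ and $p_i-m_i=\gamma c_i$. Our lower bounds therefore apply to every mixed-integer class that contains it. An exact potential is
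$$
P(\boldsymbol x)=\frac\gamma2\Big(\sum_i x_i\Big)^2+\gamma\sum_i\Big(\frac{u_i}2-c_i\Big)x_i. \tag{1}
$$
A profile is an *$\epsilon$-equilibrium* if no firm can lower its cost by more than $\epsilon$, and an *equilibrium* if this holds with $\epsilon=0$.

Fix an integer $S_0$ and call $S=\sum_jx_j-S_0$ the *level*. Give firm $i$ the interval $[a_i,b_i]$, where $b_i=c_i-S_0$ and $a_i=b_i-u_i$. The firm is *idle* if $x_i=0$ and *active* otherwise. Its *margin* is
$$
\mu_i=\begin{cases}a_i-S&\text{if it is idle},\\ S-b_i&\text{if it is active}.\end{cases}
$$
Switching, that is, *entering* or *exiting*, lowers $J_i$ by the *gain* $g_i=\gamma u_i\mu_i$ and negates the firm's margin. We call a firm *content* if $\mu_i<0$. Any nondegenerate intervals with integer endpoints, together with $S_0$, define a market. We take $\gamma=1$ except in Theorem 2.

The usual greedy argument shows that these games are easy to solve.

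**Proposition 1.** Starting from $\boldsymbol x=0$, visit the firms once in order of nonincreasing $b_i$, and let each enter if its margin is positive. The result is an equilibrium.

*Proof.* If $j$ is the last entrant, the final level satisfies $S<b_j\le b_i$ for all entrants $i$. Every other firm saw $S\ge a_i$, and the level never decreases. ∎

### B. Proximal-like schemes

**Assumption 1.** All firms use the same regularizer $\rho$. It is even, nondecreasing in $|t|$, zero at $t=0$ and positive elsewhere.

This assumption is in force throughout. It covers every even ICRF on $\mathbb R$. In particular, it covers the four concave examples in [1], which for $t\ge0$ and $\alpha,\beta>0$ are
$$
\log(1+t/\alpha),\qquad \alpha^{-\beta}-(t+\alpha)^{-\beta},\qquad 1-e^{-\alpha t},\qquad (1+e^{-\alpha t})^{-1}-\tfrac12. \tag{2}
$$

**Definition 1 (Round scheme).** At the start of round $k$, numbers $\tau^k,\delta^k\ge0$ are chosen in any way. The firms are then polled in a fixed order. Firm $i$ switches if $g_i>\tau^k\rho(u_i)+\delta^k$, stays if the reverse strict inequality holds, and may do either in a tie. The round takes $\boldsymbol x^k$ to $\boldsymbol x^{k+1}$.

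On our markets, both algorithms of [1] are round schemes. The exact one has $\delta^k=0$. In the inexact one, a firm switches precisely when its current strategy is not a $\delta^k$-optimal proximal response.

**Definition 2 (Retuned scheme).** While some gain is positive, a firm maximizing the *score* $g_i/\rho(u_i)$ switches. Ties are broken arbitrarily.

The maximum score is the largest $\tau$ at which some firm has a proximal best response other than its current strategy. This scheme is the analogue of maximum-ratio augmentation [3]. If $\rho$ is constant away from zero, it is steepest descent on $P$.

## III. Complexity of proximal-like algorithms

### A. One parameter per round

We simulate the following process. A *counter* has bits $z\in\{0,1\}^n$, initially zero, and integer data $(e_\ell,\theta_\ell)$ for $\ell=1,\dots,n$. Put $s(z)=\sum_\ell e_\ell z_\ell$. Bit $\ell$ is *enabled* if $z_\ell=0$ and $s(z)\le\theta_\ell$. A *step* sets the highest enabled bit to one and resets all lower bits to zero. The counter halts when no bit is enabled.

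Given a counter, let
$$
D=1+2\sum_\ell(|e_\ell|+|\theta_\ell|),\qquad M=8^nD,\qquad U_\ell=8^\ell M.
$$
For each bit, create three firms:

- one firm $A_\ell$ with capacity $2U_\ell+2e_\ell$ and left endpoint $2\theta_\ell+1$;
- two firms $B_\ell$ with interval $[-U_\ell/2,U_\ell/2]$.

Set $S_0=2\sum_\ell U_\ell$. Poll $A_n,\dots,A_1$ first, and then the pairs $B_n,\dots,B_1$.

The profile $\boldsymbol x(z)$ has $A_\ell$ active and both $B_\ell$ idle if $z_\ell=1$, and the opposite if $z_\ell=0$. Its level is $2s(z)$. At this profile, the firms $A_\ell$ of enabled bits have margins in $[1,D]$, and all other firms are content.

**Lemma 1.** Let a round start at $\boldsymbol x(z)$, and let $\ell$ be the highest enabled bit. If $A_\ell$ enters, then the round ends at $\boldsymbol x(z')$, where $z'$ is the next state of the counter.

*Proof.* At every profile, the level is a *coarse part*, obtained by treating all $e_j$ as zero, plus an error of absolute value at most $D$. Put $T=2\sum_{j<\ell}z_jU_j<2U_\ell/7$. The firms polled before $A_\ell$ are content, and its entry makes the coarse part $2U_\ell$. We first trace the rest of the round for $\tau^k=\delta^k=0$.

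- Each $A_j$ with $j<\ell$ sees a coarse part of at least $12U_\ell/7$, and its right endpoint is at most $U_\ell/4+D$. It exits with margin at least $M$ if active, and is content if idle. The coarse part becomes $2U_\ell-T$.
- Each $B_j$ with $j>\ell$ sees $|S|\le U_j/4+D$ and is content.
- The two firms $B_\ell$ see coarse parts $2U_\ell-T$ and $U_\ell-T$. Both exit, with margins at least $3U_\ell/14-D\ge M$. The coarse part becomes $-T$.
- For $j<\ell$, the pair $B_j$ is reached at coarse part $-2\sum_{i\le j}z_iU_i$. If $z_j=0$, both firms are active and content. If $z_j=1$, both enter, with margins at least $U_j/2-D\ge M$.

The result is $\boldsymbol x(z')$.

Every firm that moves after $A_\ell$ has capacity between $8M$ and that of $A_\ell$, and hence gain at least $8M^2\gamma$. The gain of $A_\ell$ is at most $3U_nD\gamma=3M^2\gamma$. So, for arbitrary parameters under which $A_\ell$ enters, each later mover $i$ satisfies
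$$
g_i>g_{A_\ell}\ge\tau^k\rho(u_{A_\ell})+\delta^k\ge\tau^k\rho(u_i)+\delta^k.
$$
Content firms never move, so the round is the same as above. ∎

**Theorem 1.** For every $n\ge1$, there are a market with $N=3n$ firms and $O(n)$-bit data, a polling order and an initial profile with the following property. For every $\rho$ satisfying Assumption 1 and every run of the round scheme, no iterate $\boldsymbol x^k$ with $k<2^n-1$ is a $1$-equilibrium.

*Proof.* Take $e_\ell=-2^{n-\ell}$ and $\theta_\ell=\sum_{j<\ell}e_j$, and start from $\boldsymbol x(0)$.

Suppose $z_\ell=0$. If all lower bits equal one, then $s(z)\le\theta_\ell$. If $z_j=0$ for some $j<\ell$, then
$$
s(z)\ge\theta_\ell+2^{n-j}-\sum_{i>\ell}2^{n-i}>\theta_\ell.
$$
Thus only the lowest zero bit is enabled, and the counter counts from $0$ to $2^n-1$ in binary.

In each round, either the only firm with positive margin stays and nothing moves, or it enters and Lemma 1 gives exactly one step. Until the counter halts, this firm has gain at least $8M>1$. ∎

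The parameters in Theorem 1 may increase, and may be chosen with full knowledge of the market. In particular, restarts and double loops over these parameters do not help. Conversely, when all $\tau^k>0$, every move lowers $P$, so there are fewer than $2^N$ moves. The bound is therefore tight up to the constant in the exponent, if one counts the rounds in which some firm moves.

The same markets can perform general computations.

**Theorem 2.** Fix a regularizer of at most polynomial growth and a constant $\bar\tau$. Consider any round scheme with $\tau^k,\delta^k\le\bar\tau$. Given a market, a polling order and a firm, it is PSPACE-hard to decide whether the firm is eventually always active in the run from $\boldsymbol x^0=0$. This holds on instances whose run is unique and ends at an equilibrium.

*Proof.* Deciding a formula $Q_r\xi_r\cdots Q_1\xi_1\,\varphi$, with $\varphi$ in 3-CNF, is PSPACE-complete [11]. We first evaluate such a formula with a counter, using the standard encoding of clauses by digits.

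Number the clauses $0,\dots,m-1$, and let $f_j(\xi)$ count the false literals in clause $j$. The function $f=\sum_j4^jf_j$ is affine, and $0\le f<T:=4^m$.

Write $\Phi_\ell=Q_\ell\xi_\ell\cdots Q_1\xi_1\varphi$. Let $d_\ell$ be true if $Q_\ell=\exists$ and false otherwise, and let $d_{r+1}$ be true. For a truth value $v$, set
$$
h_\ell(v)=\begin{cases}(2\ell+2)T&\text{if }v=d_{\ell+1},\\(2\ell+1)T&\text{otherwise.}\end{cases}
$$
We add the constant $-f(0)$ to $s$, which amounts to shifting all thresholds. From lowest to highest, the bits $(e,\theta)$ are as follows.

- *Group 0* has the bits $(-h_0(\mathrm{true}),0)$ and $(-h_0(\mathrm{false}),-1)$, followed by two *slack bits* $(4^j,-4^j)$ for each $j=0,\dots,m-1$.
- *Group $\ell$*, for $1\le\ell\le r$, has the three bits
$$
\big(-h_\ell(\neg d_\ell),\,-(2\ell-1)T\big),\qquad \big(\kappa_\ell,\,-(2\ell-1)T\big),\qquad \big(-h_\ell(d_\ell),\,-2\ell T\big),
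$$
where $\kappa_\ell$ is the coefficient of $\xi_\ell$ in $-f$. The middle bit stores $\xi_\ell$.
- Last come a *reject bit* $(T,-(2r+1)T)$ and an *accept bit* $(T,-(2r+2)T)$.

*Claim.* Suppose that all nonzero bits are middle bits of groups above $\ell$. Then the counter steps within groups $0,\dots,\ell$, with $s>-(2\ell+1)T$ before each step, until
$$
-h_\ell(\Phi_\ell)-T<s\le-h_\ell(\Phi_\ell). \tag{3}
$$
Here $\Phi_\ell$ is evaluated at the stored values of $\xi_{\ell+1},\dots,\xi_r$.

No bit above group $\ell$ is enabled while $s>-(2\ell+1)T$. For $\ell=0$, we start at $s=-f(\xi)$. Setting a slack bit increases $s$ and keeps it nonpositive, so slack bits are set greedily in decreasing order. They bring $s$ to zero exactly when all base-four digits of $f(\xi)$ are at most two, that is, when $\varphi(\xi)$ is true. The appropriate one of the two lowest bits is then set, which gives (3).

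For $\ell\ge1$, apply the claim for $\ell-1$ with $\xi_\ell=0$.

- If $\Phi_{\ell-1}=d_\ell$, then $-(2\ell+1)T<s\le-2\ell T$. The third bit of group $\ell$ is set, and $\Phi_\ell=d_\ell$.
- Otherwise $-2\ell T<s\le-(2\ell-1)T$. The middle bit is set, and the claim for $\ell-1$ applies again with $\xi_\ell=1$. Next, the third bit is set if the new value is $d_\ell$, and the first bit is set if it is not.

In all cases, $s=-f(\xi)-h_\ell(\Phi_\ell)$ for the currently stored $\xi$. This proves the claim.

By (3) with $\ell=r$, the accept bit is set next if the formula is true, and the reject bit is set otherwise. Then $s=T-f(0)>0$, and the counter halts.

Now build the market of this counter with an integer slope $\gamma>\bar\tau(\rho(3U_n)+1)$. By the growth assumption, this takes polynomial time. A polled firm with positive margin now always switches, so the boundaries between rounds are irrelevant.

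Rotate the polling order so that the pairs $B_n,\dots,B_1$ come first. From $\boldsymbol x^0=0$, the pair $B_j$ is reached at level $-2\sum_{i\le j}U_i$, and both firms enter. This produces $\boldsymbol x(0)$. From then on the run follows the trace in Lemma 1, which contains no zero margin. The firm $A_n$ of the accept bit is active at the end if and only if the formula is true. ∎

For unregularized best responses, with firms staying in a tie, the problem is PSPACE-complete, since the run can be simulated in polynomial space.

### B. A new parameter after every move

Lemma 1 exploits the fact that a parameter small enough to permit one move stays in force for the whole round. The retuned scheme removes this weakness. We begin with the case in which that is enough.

The proof adapts the idea of counting changes of direction from [8]. It uses a state-independent switching order, which is also known for serially coupled hysteretic springs [12].

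**Proposition 2.** For $\rho(t)=|t|$, the retuned scheme reaches an equilibrium of any market, from any profile, in fewer than $2N^2$ moves.

*Proof.* The score is $\gamma\mu_i$. Hence an entrant has the largest $a_i$ among idle firms, and an exiting firm has the smallest $b_i$ among active firms.

Divide the run into maximal *sweeps* of consecutive entries or consecutive exits. Each has at most $N$ moves. Let firm $i_r$ make the last move of sweep $r$. Call $r$ *nested* if the interval of $i_{r+1}$ lies in that of $i_r$.

By symmetry, suppose that sweep $r$ consists of entries, and put $i=i_r$, $j=i_{r+1}$. After $i$ enters we have $S<b_i$, and the level then falls until $j$ exits. Thus $b_j<b_i$, so any nesting is proper. Symmetrically, $a_{i_{r+2}}>a_j$ if sweep $r+2$ exists.

If $r$ is not nested, then also $a_j<a_i$. Just before $i$ enters, $i$ is idle and $j$ is active. If either had moved earlier, the latest such move would be an entry of $j$ while $i$ was idle, or an exit of $i$ while $j$ was active. The rule excludes both. So the last moves of sweeps $r$ and $r+1$ are the first moves of their firms.

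If $r$ is nested, then $a_{i_{r+2}}>a_j\ge a_i$, so $i_{r+2}$ was active when $i$ entered. Its entry in sweep $r+2$ is therefore not its first move, and $r+1$ is nested too.

Consequently, the sequence $(i_r)$ consists of a list of distinct firms followed by a chain of properly nested intervals, with one firm shared at the junction. There are at most $2N-1$ sweeps. ∎

To state the converse, put $w(u)=u/\rho(u)$. For $\gamma=1$, the score is $\mu_iw(u_i)$.

**Definition 3.** The regularizer is *sublinear* if there are $q,t_0>0$ such that $w(v)\ge(v/u)^qw(u)$ whenever $v\ge u\ge t_0$. It is *superlinear* if the same condition holds for $1/w$.

For differentiable $\rho$, it suffices that the elasticity $t\rho'(t)/\rho(t)$ is eventually at most $1-q$, or eventually at least $1+q$, respectively.

**Theorem 3.** Let $\rho$ be sublinear or superlinear. For every $n\ge1$, there are a market with $O(n)$ firms and $O(n)$-bit data, and an initial profile, from which every run of the retuned scheme makes at least $2^n$ moves. The implied constants depend only on $q$ and $t_0$.

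*Proof for superlinear $\rho$.* Let $V_\ell=\Lambda^\ell$, where $\Lambda\ge t_0$ is a large integer. Layer $\ell\ge1$ has one firm $A_\ell$ with interval $[1,2V_\ell+1]$ and two firms $B_\ell$ with interval $[-4V_{\ell-1},V_\ell-4V_{\ell-1}]$. Let $y_\ell$ be the output of the layer minus $2V_\ell$, and choose $S_0$ so that $S=\sum_\ell y_\ell$.

Suppose that $y_j=0$ for all $j>\ell$. Then $|S|\le3V_\ell$, and all firms above layer $\ell$ are content, except possibly idle firms $A_j$. If $y_\ell\ne0$, then $S$ has the sign of $y_\ell$ and $|S|\ge V_\ell/2$. Every margin is at most $|S|+1$. For large $\Lambda$, two comparisons follow when $y_\ell\ne0$.

- (a) A firm below layer $\ell$ that is idle with $S<0$, or active with $S>0$, has margin at least $|S|-3V_{\ell-1}\ge(|S|+1)/2$. Since $(\Lambda/2)^q>2$, it outscores all firms in layers $\ell$ and above.
- (b) If $S<0$, an idle $B_\ell$ has margin $|S|-4V_{\ell-1}>2^{-q}(|S|+1)$. It outscores every $A_j$ with $j\ge\ell$.

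We show by induction that layers $1,\dots,\ell$, started all idle or all active, reach the state with all $A$'s active and all $B$'s idle before any higher firm moves. This state has $S=0$. The case $\ell=0$ is empty.

Start from all active. By (a), the lower layers empty. Now $A_\ell$ is content, and both firms $B_\ell$ exit, the second at a level of at least $V_\ell-3V_{\ell-1}$. Then $y_\ell=0$, and the lower layers run from all idle.

Start from all idle. By (a), the lower layers fill, and by (b), both firms $B_\ell$ enter. Then $y_\ell=0$, and the lower layers run from all active, ending at $S=0$. Only the idle firms $A_j$ with $j\ge\ell$ now have positive margins, all equal to one. The smallest of them, $A_\ell$, enters. As in the previous case, the lower layers empty, both firms $B_\ell$ exit, and the lower layers run from all idle.

Let $I_\ell$ and $K_\ell$ be the least lengths of these runs from all idle and all active, respectively. Then $K_\ell\ge I_{\ell-1}$ and $I_\ell\ge K_{\ell-1}+I_{\ell-1}\ge2I_{\ell-2}$. Since $I_1=5$, it suffices to take $2n+1$ layers. ∎

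In the sublinear case, large firms take priority, so they must be made to wait for the small ones. Each layer will have three firms whose margins become positive exactly when the layer below has finished a run, has been emptied, or has been restored.

*Proof for sublinear $\rho$.* Choose multiples of four $\lambda$ and $\Lambda$ such that
$$
\lambda\ge100,\qquad(\lambda/4)^q>8,\qquad\Lambda\ge\max\{t_0,100\lambda^7\},\qquad\big(\Lambda/(2\lambda^6)\big)^q>4\lambda^7. \tag{4}
$$

*Construction.* Put $V_\ell=\Lambda^{\ell+1}$. Each layer $\ell=0,\dots,n$ has a *loaded* state, with output $Z_\ell$, and an assigned number $Y_\ell$. Define
$$
y_\ell=Y_\ell-Z_\ell+(\text{output of layer }\ell),\qquad W_\ell=Y_0+\dots+Y_\ell,
$$
and choose $S_0$ so that $S=\sum_\ell y_\ell$.

Layer $0$ is a single firm with interval $[-\lambda^4V_0/2,\lambda^4V_0/2]$. It is active when loaded, and $Y_0=3\lambda^4V_0/4$.

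For $\ell\ge1$, abbreviate
$$
V=V_{\ell-1},\quad v_i=\lambda^iV_\ell,\quad E=\lambda^7V,\quad Q=2v_1-v_0/2,\quad H=v_6+v_5+2v_3-Q.
$$
Layer $\ell$ consists of the following firms. The subscript is the firm's *class*.

| Firm | Copies | Capacity | Endpoint |
|---|---|---|---|
| $F_6$ | 1 | $H+v_2-v_0/2$ | $a=-v_2/2$ |
| $F_6'$ | 1 | $H+v_2-v_0/2-v_4/4$ | $a=-v_2/2$ |
| $F_5$ | 1 | $v_5+2v_3-Q$ | $a=-\lambda^3V$ |
| $F_4$ | $4\lambda^2$ | $v_4$ | $a=-v_4/2$ |
| $F_3$ | 1 | $v_3-Q-E$ | $a=E+W_{\ell-1}-Z_{\ell-1}+V/2$ |
| $F_2$ | $4\lambda^2$ | $v_2$ | $b=v_0/4$ |
| $F_1$ | 1 | $Q-v_1-E$ | $b=-E+W_{\ell-1}-V/2$ |
| $F_0$ | $4\lambda^2$ | $v_0$ | $a=-v_0/4$ |

In the loaded state, classes $2,\dots,6$ are active and classes $0,1$ are idle. Set $Y_\ell=H+u_{F_6}+u_{F_6'}$.

Capacities in class $i$ lie in $[v_i/2,2v_i]$ and are at least $V_\ell$. The total capacity of the layer is at most $7v_6$, its endpoints have absolute value at most $2v_6$, and $0<Y_\ell\le4v_6$. Thus $|y_\ell|\le11v_6$ at every profile.

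Write $y=y_\ell$ and $\sigma=\sum_{j<\ell}y_j$. Applying these bounds to the lower layers gives
$$
|\sigma|\le E/4,\qquad |a_i|,|b_i|\le E/4\ \text{ for firms below layer }\ell,\qquad E\le v_0/100. \tag{5}
$$

*Claim.* In the market formed by layers $0,\dots,\ell$, all loaded, every run begins with a sequence of at least $2^\ell$ moves such that:

- $S>-\lambda^3V_\ell$ before each move;
- after the last move, $y_\ell=-\lambda^4V_\ell/4$ and all lower layers are loaded.

For $\ell=0$, the only firm exits. For $\ell\ge1$, define a *cycle* to be the following sequence, starting from $y=H$.

| Row | Moves | $y$ afterwards |
|---|---|---|
| 1 | $F_5$ exits | $v_6$ |
| 2 | $\lambda^2$ copies of $F_4$ exit | $0$ |
| call | the lower layers run, then $F_5$ enters | $v_5+2v_3-Q$ |
| 3 | $\lambda$ copies of $F_4$ exit | $2v_3-Q$ |
| 4 | $F_3$ exits | $v_3+E$ |
| 5 | $\lambda$ copies of $F_2$ exit | $E$ |
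| clear | layer $\ell-1$ empties, then $F_3$ enters | $v_3-Q$ |
| 6 | $\lambda$ copies of $F_2$ exit | $-Q$ |
| 7 | $F_1$ enters | $-v_1-E$ |
| 8 | $\lambda$ copies of $F_0$ enter | $-E$ |
| load | layer $\ell-1$ becomes loaded, then $F_1$ exits | $-v_1+v_0/2$ |
| 9 | $\lambda$ copies of $F_0$ enter | $v_0/2$ |
| 10 | one copy of $F_2$ exits | $v_0/2-v_2$ |

We show that the run is as follows.

1. Both firms of class 6 exit, leaving $y=H$, and a cycle takes place.
2. Firm $F_6$ enters, restoring $y=H$, and a second cycle takes place.
3. Firm $F_6'$ enters, giving $y=H-v_4/4$. The moves of rows 1 and 2 follow, ending at $y=-v_4/4$.

No class runs out of copies, since at most $3\lambda^2+2\lambda$ are used.

*Moves outside call, clear and load.* Before each such move, $|y|\ge v_0/2$. Every firm has $a\le2E$ and $b\ge-2E$. By (5), every margin is therefore at most $|y|+3E\le2|y|$.

The designated mover has margin at least $|y|/4$:

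- A class-6 exit has margin at least $H$, at $y\le4H$.
- A class-6 entry has margin at least $v_2/2-v_0$, at $|y|\le v_2$.
- In rows 1, 4 and 7, the margins are at least $v_6-v_4$, $v_3-2E$ and $v_1-2E$, while $|y|$ is at most $2v_6$, $2v_3$ and $2v_1$, respectively.
- A copy of $F_4$ moves at $y\ge3v_4/4$, with margin at least $y-v_4/2-E/4$.
- A copy of $F_2$ or $F_0$ has margin at least $|y|-v_0/4-E/4$.

The mover's capacity is at least $\lambda/4$ times that of any firm in a lower class or layer. By (4), it outscores all those firms.

All firms in higher classes are content before the move:

- An idle firm of class 6 is content in rows 1–10, because $y\ge-2v_1$. Once such a firm has re-entered, $y$ stays at least $(v_2-v_0)/2$ below its right endpoint.
- Firm $F_5$ in row 2 and firm $F_3$ in row 5 are idle with $S>2E$. Firm $F_1$ in row 8 is active with $S<-2E$.
- In rows 3, 6 and 9, respectively, $F_5$, $F_3$ and $F_1$ have just switched, and the moves of the row only lower their margins.
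- In rows 4–10, $|y|\le2v_3$. So the active $F_5$ and all copies of $F_4$ are content.
- In rows 7–10, $y\le v_0/2$, so the active $F_3$ is content.
- In rows 7–9, $-2v_1\le y\le-v_0/2$, so all copies of $F_2$ are content.

Copies within a class are interchangeable, and the order of the two initial exits is immaterial. When $F_6$ and $F_6'$ are both idle, their margins agree, so the larger firm $F_6$ has the higher score.

*Call, clear and load.* Throughout these phases, $|S|\le2E$ before each move. All firms of layer $\ell$ are then content, except possibly the *waiting firm* $F_5$, $F_3$ or $F_1$, respectively. Firms in lower layers have margins at most $2E$ and capacities at most $2\lambda^6V$. By (4),
$$
(V/2)\,w(V_\ell)>2E\,w(2\lambda^6V).
$$
Hence the waiting firm moves as soon as its margin reaches $V/2$.

In *call*, $y=0$ and all lower layers are loaded. They perform the sequence in the claim for $\ell-1$, during which $F_5$ is content. Its last move leaves $S\le-\lambda^4V/4+V$. The margin of $F_5$ then exceeds $V/2$, and $F_5$ enters. The layers below $\ell-1$ are loaded again.

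In *clear*, $y=E$. By (5), idle lower firms are content, and active lower firms have margins in $[E/2,3E/2]$. By (4), the active firms of layer $\ell-1$ outscore those further down. If $O$ is the output of layer $\ell-1$, the margin of $F_3$ is $V/2-O$. This is negative until the layer is empty, and then equals $V/2$. So exactly this layer empties, and $F_3$ enters.

In *load*, $y=-E$. Active lower firms are content, and idle lower firms have margins in $[E/2,3E/2]$. By (4), the firms of layer $\ell-1$ enter in decreasing order of class, ahead of all firms further down. The margin of $F_1$ is $O-Z_{\ell-1}+V/2$. This is negative until the layer is loaded, and then equals $V/2$. So $F_1$ exits with all lower layers loaded.

This verifies the whole run. It contains two calls, and hence at least $2^\ell$ moves. Before each move, $y\ge-v_2$, so $S>-v_3=-\lambda^3V_\ell$. The claim follows, and the case $\ell=n$ proves the theorem. ∎

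**Corollary 1.** For $\rho(t)=|t|^p$ with $p>0$, the worst-case number of moves of the retuned scheme on $N$-firm markets is $O(N^2)$ if $p=1$, and $2^{\Theta(N)}$ otherwise. It is also $2^{\Theta(N)}$ for each ICRF in (2), and for steepest descent on the potential (1).

*Proof.* The elasticity of $|t|^p$ is $p$, and the elasticities of the functions in (2) tend to zero. Steepest descent corresponds to $w(u)=u$, which is sublinear with $q=1$. Apply Proposition 2, Theorem 3 and the bound of $2^N$ moves. Intermediate values of $N$ are obtained by adding idle firms that are always content. ∎

## IV. A worked instance

We trace by hand the counter of Theorem 1 for $n=2$, using the smaller scales $U_1=100$ and $U_2=800$. Firms $A_2$ and $A_1$ have intervals $[-3,1595]$ and $[1,197]$. The pairs $B_2$ and $B_1$ have intervals $[-400,400]$ and $[-50,50]$. Initially only the $B$'s are active, and $S=0$.

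| $z_2z_1$ | Movers | Successive levels | First gain | Least later gain |
|---|---|---|---|---|
| $00\to01$ | $A_1,B_1,B_1$ | $196,\,96,\,-4$ | 196 | 4600 |
| $01\to10$ | $A_2,A_1,B_2,B_2,B_1,B_1$ | $1594,\,1398,\,598,\,-202,\,-102,\,-2$ | 1598 | 5200 |
| $10\to11$ | $A_1,B_1,B_1$ | $194,\,94,\,-6$ | 588 | 4400 |

In each round, the first mover has the smallest gain and the largest capacity among the movers. A penalty can postpone the round, but cannot change it.

## V. Conclusion

With a common even regularizer, the algorithms of [1] admit no polynomial worst-case bound under any round-by-round tuning, even on Cournot markets that can be solved by sorting. Retuning after every move repairs this on those markets for the absolute value. It fails for every other power and for each of the concave ICRFs in (2).

Our instances use exponentially large numbers. This is unavoidable, because each profitable move lowers $P$ by at least $\gamma$. The constant in the exponent of the sublinear construction is very small, and we have not optimized it. The results do not cover random polling orders, random data, or the retuned scheme with nearly linear regularizers such as $|t|\log(2+|t|)$.
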